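# Horizon-Free Tightness of Lifted Affine Approximations for Budgeted Robust Inventory Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust inventory problems with a budget of uncertainty are often approximated by a linear program in which orders and costs are affine in the positive and negative parts of the perturbations. We show that its value can exceed the optimum by a factor linear in the horizon, but that a constant inflation of the uncertainty set removes this gap. For one item with convex piecewise linear costs and no lead time, the value of the linear program is at most the cost of the best nonanticipative policy on a set inflated by $3+2\sqrt3$, for every horizon and budget. Any inflation above 2 suffices if we allow a constant factor on the cost in excess of the nominal optimum. When the problem consists only of interval constraints on orders and inventory levels, and the budget $\Gamma$ is an integer, the smallest valid inflation is exactly $1/(1-(1-1/\Gamma)^\Gamma)<e/(e-1)$, with or without lead times. For orders fixed in advance, and more generally for sums of convex piecewise linear functions with laminar structure, an inflation of $1+\varepsilon\le2$ suffices with a factor $23/\varepsilon^2$ on the excess cost. The first result extends, with larger constants, to axis-parallel ellipsoids and to many items coupled only through a shared budget.

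**Keywords:** robust optimization; affine decision rules; budgeted uncertainty; integrality gap; inventory problem.

## 1. Introduction

Affine decision rules (Ben-Tal et al. 2004) and the budgeted uncertainty set (Bertsimas and Sim 2004) are two standard tools of robust optimization. Together they turn multiperiod planning problems into linear programs that perform well in experiments. Theory has had much less to say about this performance, even for a single stock.

Our subject is the problem

$$
\begin{aligned}
\underset{u_1,\dots,u_T}{\text{minimize}}\quad&\max_{\zeta\in\mathcal Z}\ \sum_{t=1}^T\big\{c_t(u_t)+f_t(x_{t+1})\big\}\\
\text{subject to}\quad&x_{t+1}=x_t+u_t-\bar w_t-\hat w_t\zeta_t,\qquad\forall t,
\end{aligned}\tag{1}
$$

where $x_1$ is given, $\hat w\ge0$, and the order $u_t$ may be any function of $\zeta_1,\dots,\zeta_{t-1}$. The functions $c_t$ and $f_t$ are polyhedral and convex. They may take the value $+\infty$, which lets them express capacities, service constraints, and orders fixed in advance. The main uncertainty set is

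$$\mathcal Z(\Gamma):=\{\zeta:\|\zeta\|_\infty\le1,\ \|\zeta\|_1\le\Gamma\},\qquad\Gamma\ge1.$$

Ardestani-Jaafari and Delage (2016) studied the static version of (1). They identified the error of rules that are affine in $(\zeta^+,\zeta^-)$ with the integrality gap of a mixed-integer program, and proved that the gap vanishes for $\Gamma=1$ and $\Gamma=T$. For intermediate budgets they observed small gaps but obtained no bound. They also left open the adjustable problem and nonpolyhedral sets.

No constant bounds the ratio of the two costs (Example 1). We therefore measure conservatism as Ben-Tal and Nemirovski (2002) do, by asking how much $\mathcal Z$ must be inflated before the exact problem becomes as expensive as the approximation. Write $\mathrm{OPT}(\mathcal Z)$ for the value of (1), $\mathrm{NOM}:=\mathrm{OPT}(\{0\})$ for the nominal value, and $\mathrm{AFF}(\mathcal Z)$ for the value of the lifted affine approximation. Our contributions are the following.

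1. We prove that, for every horizon and budget,
$$\mathrm{OPT}(\mathcal Z(\Gamma))\le\mathrm{AFF}(\mathcal Z(\Gamma))\le\mathrm{OPT}\big((3+2\sqrt3)\,\mathcal Z(\Gamma)\big).$$
Any inflation above 2 gives a constant-factor bound on the cost in excess of NOM (Proposition 2). To our knowledge, this is the first guarantee for affine policies in (1) that covers all budgets and depends on neither $T$ nor $\Gamma$. With larger constants, it extends to axis-parallel ellipsoids and to items coupled only through a shared budget.

2. We find the exact inflation factor when $c_t$ and $f_t$ are indicator functions of intervals and $\Gamma$ is an integer. It equals $1/(1-(1-1/\Gamma)^\Gamma)$, which increases to $e/(e-1)$. An explicit policy attains it, also with lead times (Proposition 4).

3. We bound the integrality gap of Ardestani-Jaafari and Delage for sums of convex piecewise linear functions of laminar partial sums, a class that contains their newsvendor and static inventory models. For $0<\varepsilon\le1$, the relaxed excess cost is at most $23/\varepsilon^2$ times the true excess cost on $(1+\varepsilon)\mathcal Z(\Gamma)$ (Proposition 1).

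We review earlier work in §2 and fix notation in §3. Section 4 treats laminar sums, §5 adjustable orders, and §6 interval constraints. Section 7 shows that the inflation, the lifting, and the scalar state are all needed, and §8 concludes.

## 2. Background and Prior Work

Bertsimas and Thiele (2006) introduced budgets into inventory theory and bounded the cost of each period separately. Gorissen and den Hertog (2013) showed how conservative this can be and compared it with affine bounds on each term. Ardestani-Jaafari and Delage (2016) took these bounds to be affine in the lifted variables of Chen and Zhang (2009). By their Corollary 3, the fractional relaxation of their adversarial problem has the value

$$\min_{a_i\text{ affine}}\Big\{\max_{\mathcal Z'}\sum_ia_i(\zeta^+,\zeta^-)\ :\ a_i(\zeta^+,\zeta^-)\ge h_i(\zeta^+-\zeta^-)\text{ on }\mathcal Z',\ \forall i\Big\},\tag{2}$$

where the $h_i$ are the cost terms and

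$$\mathcal Z':=\{(\zeta^+,\zeta^-)\ge0:\ \zeta^++\zeta^-\le\mathbf 1,\ \mathbf 1^T(\zeta^++\zeta^-)=\Gamma\}.$$

Rodrigues et al. (2021) relate such models to Lagrangian relaxation. Bienstock and Özbay (2008) and Agra et al. (2016) solve static models by decomposition and dynamic programming.

For adjustable orders, the closest result is that of Bertsimas et al. (2010): affine policies with affine cost bounds are optimal in (1) when $\mathcal Z$ is a box and ordering costs are linear on an interval. Iancu et al. (2013) explained this through supermodularity and extended it to convex ordering costs and, under further conditions, to lattices. An intermediate budget destroys the lattice structure. Our Lemmas 1 and 2 restate the ideas of these two papers in the form we need, and we claim no novelty for them.

Beyond exactness, guarantees are known mainly for covering problems. With two stages, affine rules lose a factor $O(\sqrt m)$ in general (Bertsimas and Goyal 2012) and $O(\log n/\log\log n)$ under a budget (El Housni and Goyal 2021), for $m$ uncertain parameters and $n$ recourse variables. The latter paper also shows that the loss can be unbounded with network recourse. With many stages, Thomä et al. (2023) obtain factors of order $\min\{\Gamma,m/\Gamma\}$ for budgets and $m^{1/4}$ for the Euclidean ball. Leclère (2026) characterizes when two-stage affine recourse is exact for all right-hand sides.

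The constant in §6 also appears in online preemptive scheduling (Chen et al. 1995), and our inequality (11) is the geometric-growth estimate familiar from that setting. Water-filling is likewise a classical device of online allocation (Kalyanasundaram and Pruhs 2000).

## 3. Notation

For $y\ge0$, let $\mathrm{top}_k(y)$ be the sum of the $k$ largest entries of $y$, with missing entries counted as zero. We write $w(A):=\sum_{j\in A}w_j$, and $\mathbf 1_A$ for the indicator vector of $A$. A function on a product set is *separable* if it is a sum of functions of one coordinate each. We assume that NOM is finite.

**Definition 1.** An *additive budget* is a function $g(\zeta)=\sum_tg_t(\zeta_t)$, where each $g_t:[-1,1]\to[0,1]$ is even, convex, and piecewise linear with $g_t(0)=0$. Its uncertainty set is $\mathcal Z_g:=\{\zeta\in[-1,1]^T:g(\zeta)\le1\}$.

Let $\mathcal S_t$ consist of $0$, $\pm1$, and the breakpoints of $g_t$, and let $\mathcal S:=\prod_t\mathcal S_t$. Following Georghiou et al. (2015), we lift $\zeta_t$ to a probability vector $\xi_t$ on $\mathcal S_t$ with mean $\zeta_t$. Taking expectations extends each separable function on $\mathcal S$ to an affine function of $\xi$. The lifted set is $\Xi:=\{\xi:g(\xi)\le1\}$. By convexity, the mean of every $\xi\in\Xi$ lies in $\mathcal Z_g$. Conversely, each $\zeta\in\mathcal Z_g$ lifts to $\Xi$ by spreading $\zeta_t$ over its two neighbors in $\mathcal S_t$.

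The lifted affine approximation is

$$
\begin{aligned}
\mathrm{AFF}(\mathcal Z_g):=\min_{u,a,b}\quad&\max_{\xi\in\Xi}\sum_t\{a_t(\xi)+b_t(\xi)\}\\
\text{subject to}\quad&a_t(\xi)\ge c_t(u_t(\xi)),\quad b_t(\xi)\ge f_t(x_{t+1}(\xi)),\quad\forall t,\ \forall\xi\in\Xi,
\end{aligned}\tag{3}
$$

where $a_t$ and $b_t$ are affine in $\xi$ and $u_t$ is affine in $\xi_1,\dots,\xi_{t-1}$. By duality, (3) is a linear program of polynomial size, and its value is at least $\mathrm{OPT}(\mathcal Z_g)$.

The choice $g_t=|\cdot|/\Gamma$ gives $\mathcal Z(\Gamma)$. In that case $\Xi$ is $\mathcal Z'$ with its equality relaxed to "$\le$". Upper bounds proved on $\Xi$ therefore apply to (2).

## 4. Sums of Piecewise Linear Functions with Laminar Structure

### 4.1. Interpolation Along Chains

**Lemma 1.** *Let $\mathcal S$ be a finite product of finite totally ordered sets, and let $G\le0$ be a real function on $\mathcal S$. There is a linear map $I$ from functions on $\mathcal S$ to separable functions such that:*

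*(a) $IX=X$ whenever $X$ is separable;*

*(b) if $X$ does not depend on $s_j$, neither does $IX$;*

*(c) $\phi(IX)\le I(\phi\circ X)$ whenever $X$ is nondecreasing or nonincreasing, $\phi$ is convex, and $\phi\circ X$ is finite;*

*(d) $IG\le0$.*

**Proof of Lemma 1.** Take a maximal chain $C$, say $s^0<\dots<s^n$, in which step $k$ raises coordinate $j(k)$ by one level. Define

$$I_CX(s):=X(s^0)+\sum_{k:\ s^k_{j(k)}\le s_{j(k)}}\big[X(s^k)-X(s^{k-1})\big].$$

This function is separable and agrees with $X$ on $C$. Properties (a) and (b) hold for $I_C$.

For (c), we may assume that $X$ is nondecreasing. Add the selected increments in order of $k$. The $k$th increment is added to a partial sum in $[X(s^0),X(s^{k-1})]$. By convexity, it raises $\phi$ by at most $\phi(X(s^k))-\phi(X(s^{k-1}))$.

Properties (a)–(c) are preserved under convex combinations of the maps $I_C$. For any distribution $P$ on $\mathcal S$, the comonotone distribution $P'$ with the same marginals is carried by some maximal chain $C$. Hence $\mathbb E_PI_CG=\mathbb E_{P'}I_CG=\mathbb E_{P'}G\le0$. The minimax theorem for finite games now gives a convex combination that satisfies (d). □

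### 4.2. A Bound on the Integrality Gap

A family of sets is *laminar* if any two members are nested or disjoint. Consider

$$F(\zeta)=\sum_if_i(z_i(\zeta)),\qquad z_i(\zeta):=\sum_{j\in A_i}w_j\zeta_j,\tag{4}$$

where the $f_i$ are finite, convex, and piecewise linear, and $\{A_i\}$ is laminar. Singletons give the multi-item newsvendor problem, and prefixes give the static inventory problem. Let LP be the value of (2) for the terms of (4).

**Proposition 1.** *For every $\Gamma\ge1$ and $0<\varepsilon\le1$,*

$$\mathrm{LP}-F(0)\le\frac{23}{\varepsilon^2}\Big[\max_{\zeta\in(1+\varepsilon)\mathcal Z(\Gamma)}F(\zeta)-F(0)\Big].$$

**Proof of Proposition 1.** Put $\theta:=1+\varepsilon$ and let $\Delta$ be the bracketed quantity. By symmetry, we may assume $w\ge0$. Using a subgradient $\alpha_i$ at zero, write

$$f_i(z)=f_i(0)+\alpha_iz+\phi_i(z^+)+\psi_i(z^-),$$

with $\phi_i$ and $\psi_i$ convex, nondecreasing, and zero at zero. Let $\ell:=\sum_i\alpha_iz_i$. Since $\ell\le F-F(0)$ and the set is symmetric, $|\ell|\le\Delta$ on $\theta\mathcal Z(\Gamma)$. Therefore

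$$\sum_i\phi_i(z_i(\zeta))\le V:=2\Delta\qquad\text{for all }0\le\zeta\in\theta\mathcal Z(\Gamma),\tag{5}$$

and the same holds for the $\psi_i$.

We will construct affine majorants of the functions $\phi_i\circ z_i$ on $\mathcal Z_+:=\{\zeta\in\mathcal Z(\Gamma):\zeta\ge0\}$ whose sum is at most

$$V\big(1+K\,\mathbf 1^T\zeta/\Gamma\big),\qquad K:=1+2/\varepsilon+(\sqrt\theta-1)^{-2}.$$

This suffices. Apply the construction to the $\phi_i$ at $\zeta^+$ and to the $\psi_i$ at $\zeta^-$, which is valid because $z_i(\zeta^+-\zeta^-)^\pm\le z_i(\zeta^\pm)$. We obtain $\mathrm{LP}-F(0)\le\Delta+V(2+K)$. As $\sqrt\theta-1\ge(\sqrt2-1)\varepsilon$, this is at most $23\Delta/\varepsilon^2$.

Let $H_i$ consist of the $\lfloor\Gamma\rfloor$ heaviest elements of $A_i$, or all of $A_i$ if it is smaller. Ties are broken by index. Let $W_i:=\max_{\mathcal Z_+}z_i$, and let $\sigma_i$ be the right derivative of $\phi_i$ at $W_i$. On $\mathcal Z_+$,

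$$\phi_i(z_i(\zeta))\le\phi_i\Big(\sum_{j\in H_i}w_j\zeta_j\Big)+\sigma_i\sum_{j\in A_i\setminus H_i}w_j\zeta_j.\tag{6}$$

*The linear terms.* Fix $j$ with $w_j>0$. The sets $A_i$ with $j\in A_i\setminus H_i$ form a chain, and each has $W_i\ge\Gamma w_j$. Put $r:=\sqrt\theta$, and for $l=0,1,\dots$ let group $l$ contain those indices with $r^l\le W_i/(\Gamma w_j)<r^{l+1}$.

Let $\zeta\in\mathcal Z_+$ attain $W_i$ for the smallest set of group $l$. For every $i$ in the group, $z_i(\theta\zeta)-W_i\ge r^{l+1}(r-1)\Gamma w_j$. By (5) and convexity, the $\sigma_i$ of the group sum to at most $V/(r^{l+1}(r-1)\Gamma w_j)$. Summing over $l$ shows that the total coefficient of $\zeta_j$ in the linear terms of (6) is at most $V/((r-1)^2\Gamma)$.

*The convex terms.* Fix any set $B$ of coordinates. We construct *bins* of size at most $\theta\Gamma$ such that each $H_i\cap B$ lies in some bin. Call $A_i$ *small* if $|A_i\cap B|\le\varepsilon\Gamma$.

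The maximal small sets are disjoint. Pack their intersections with $B$ greedily. A bin is closed only when it holds more than $\Gamma$ elements, so this uses at most $1+|B|/\Gamma$ bins.

Scan the other distinct sets by increasing size. Declare $A_i$ a *center* unless an earlier center $A_k\subset A_i$ has $|(A_i\setminus A_k)\cap B|\le\varepsilon\Gamma$, in which case assign $A_i$ to that center. The sets assigned to $A_k$ form a chain, and each satisfies $H_i\subseteq H_k\cup(A_i\setminus A_k)$. One bin therefore serves $A_k$ and all sets assigned to it.

The centers form a forest under inclusion. A center with at most one child has more than $\varepsilon\Gamma$ elements of $B$ outside its children, and these groups of elements are disjoint. Centers with several children are fewer than the leaves. So there are at most $2|B|/(\varepsilon\Gamma)$ centers.

The indicator vector of each bin lies in $\theta\mathcal Z(\Gamma)$. Hence (5) gives

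$$\sum_i\phi_i\big(w(H_i\cap B)\big)\le V\big(1+(1+2/\varepsilon)|B|/\Gamma\big)\qquad\text{for all }B.$$

Apply Lemma 1 on the vertices of the unit cube, with $G$ the left side minus the right side. It yields affine majorants of the convex terms of (6) whose sum is at most $V(1+(1+2/\varepsilon)\mathbf 1^T\zeta/\Gamma)$. By convexity they are valid on the whole cube. Adding the linear terms completes the construction. □

**Corollary 1.** *Suppose that $F(x,\cdot)$ has the form (4) for each decision $x$, and let $F_0:=\min_xF(x,0)$. Then the optimal value of the linear programming approximation, and hence the worst-case cost of its solution, is at most*

$$F_0+\frac{23}{\varepsilon^2}\Big[\min_x\max_{\zeta\in(1+\varepsilon)\mathcal Z(\Gamma)}F(x,\zeta)-F_0\Big].$$

This follows because the bound of Proposition 1 on LP can only increase when $F(x,0)$ is replaced by $F_0$.

## 5. Robust Multiperiod Inventory Problem with Adjustable Orders

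### 5.1. Main Guarantee

**Proposition 2.** *For problem (1), every additive budget $g$, and every $\theta>2$,*

$$\mathrm{AFF}(\mathcal Z_g)-\mathrm{NOM}\le\Big(1+\frac{\theta+1}{\theta(\theta-2)}\Big)\big[\mathrm{OPT}(\theta\mathcal Z_g)-\mathrm{NOM}\big].\tag{7}$$

*Moreover, $\mathrm{AFF}(\mathcal Z_g)\le\mathrm{OPT}\big((3+2\sqrt3)\mathcal Z_g\big)$.*

The difficulty is that an optimal policy tracks the remaining budget as a second state variable. We remove this variable by restarting the policy whenever its budget runs out. The inventory discrepancy left at a restart is handed to a spare copy of the system. This gives a scalar problem on a product set, to which the next lemma applies. Averaging over the copies then produces a policy for the real system.

**Lemma 2.** *Let a scalar state pass through finitely many stages of two kinds. In a disturbance stage, an observed parameter $s_j$ from a finite set shifts the state by $d_j(s_j)$. In a control stage, a decision $q$ from a compact interval shifts it by a given multiple of $q$. Each decision and each state incurs a polyhedral convex cost.*

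*Suppose that a nonanticipative policy has total cost at most $P(s)$ for all $s$, where $P$ is separable. Then there is a nonanticipative policy with separable decisions and states whose cost terms have separable majorants summing to at most $P$.*

**Proof of Lemma 2.** Minimize the worst case of total cost minus $P$ by dynamic programming. The optimal value is at most zero, and the value functions are polyhedral and convex in the state $z$.

At a control stage, the shift $v$ minimizes an expression $\phi(v)+\Psi(z+v)$ with $\phi$ and $\Psi$ convex. This expression is supermodular in $(z,v)$ and submodular in $(z,z+v)$. Its smallest minimizer $v(z)$ is therefore nonincreasing, and $z+v(z)$ is nondecreasing (Topkis 1998). A decision that does not move the state can be taken constant.

Order the values of each $s_j$ by $d_j$. By induction, every state is nondecreasing in $s$ and every decision is monotone in $s$. Apply Lemma 1 with $G$ equal to total cost minus $P$, and replace each decision, state, and cost term by its image under $I$. Linearity and (a) preserve the dynamics, (b) preserves nonanticipativity, and (c) and (d) give the majorants. □

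**Proof of Proposition 2.** Shift the costs so that $\mathrm{NOM}=0$, and assume that $\mathrm{OPT}(\theta\mathcal Z_g)$ is finite. Fix $\Delta>\mathrm{OPT}(\theta\mathcal Z_g)\ge0$ and a policy $\pi$ with cost at most $\Delta$ on $\theta\mathcal Z_g$.

A *plan* is a sequence of orders and inventory levels starting from $x_1$. A convex combination of plans is a plan for the same combination of their demand vectors. The *baseline* $(u^0,x^0)$ is the plan that $\pi$ produces when $\zeta=0$. Its cost is $J^0\le\Delta$.

*Step 1: Phases.* We split each $s\in\mathcal S$, whether or not it respects the budget, into *phase vectors*. Keep a counter $\beta$, initially zero. In period $t$:

- If $\beta+g_t(s_t)\le1$, give $s_t$ to the open phase and add $g_t(s_t)$ to $\beta$.
- Otherwise, put $\alpha:=(1-\beta)/g_t(s_t)$, give $\alpha s_t$ to the open phase, and close it. Open a new phase with $(1-\alpha)s_t$ and counter $(1-\alpha)g_t(s_t)$.

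All other entries of a phase vector are zero. The phase vectors sum to $s$, and each lies in $\mathcal Z_g$ by convexity. Every closed phase accounts for one unit of $g(s)$, so the number $k$ of closed phases satisfies $k\le g(s)$.

The *plan of a phase* is the plan that $\pi$ produces under $\theta$ times its vector. It costs at most $\Delta$. By nonanticipativity, it agrees with the baseline up to and including the order of the period in which the phase opens.

*Step 2: An auxiliary system.* Suppose that a phase with plan $(u',x')$ closes in period $t$. Its *relief plan* $r$ follows the baseline up to and including the order $u^0_t$, and follows $(u',x')$ from the level $x'_{t+1}$ onward. This is a plan for the nominal demand increased in period $t_r:=t$ by $\delta_r:=x^0_{t+1}-x'_{t+1}$. Denote its orders by $u^r$ and its finite cost by $J_r$. As $s$ ranges over $\mathcal S$, only finitely many relief plans arise.

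Consider the system

$$\tilde x_{t+1}=\tilde x_t+\tilde u_t-\bar w_t-\theta\hat w_ts_t+\sum_{r:\,t_r=t}\mu_r\delta_r,\qquad\tilde x_1=x_1,$$

in which each $\mu_r\in[0,1]$ is chosen after $s_{t_r}$ is observed. Put

$$\mu:=\sum_r\mu_r,\qquad C:=\sum_t\{c_t(\tilde u_t)+f_t(\tilde x_{t+1})\}+\sum_r\mu_rJ_r.$$

Use the following nonanticipative policy. Let $\tilde u_t$ be the order of the phase that is open at the start of period $t$. Set $\mu_r=1$ for the relief plan of each phase that closes, and $\mu_r=0$ otherwise.

By induction, $\tilde x_{t+1}$ is the level of the phase that is open at the end of period $t$. Indeed, when a phase closes,

$$\tilde x_{t+1}=x'_{t+1}-(1-\alpha)\theta\hat w_ts_t+\delta_r=x^0_{t+1}-(1-\alpha)\theta\hat w_ts_t,$$

which is the level of the new phase.

The auxiliary path and the $k$ relief plans together contain exactly the orders and levels of the $k+1$ phase plans. Each relief plan joins the baseline prefix of one phase to the tail of the preceding phase, and the auxiliary path contains the rest. Thus $C\le(k+1)\Delta$ and $\mu=k$. With $\eta:=3/(\theta-2)$,

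$$C+\eta\Delta\mu\le\Delta\big[1+(1+\eta)g(s)\big]\qquad\forall s\in\mathcal S.\tag{8}$$

*Step 3: Linearization.* Restrict the orders to a compact interval containing all those just used, and treat each $\mu_r$ as a separate control stage. Lemma 2 then applies to (8).

After extension to $\xi$, it gives nonanticipative affine rules $\tilde u_t$ and $\mu_r$, together with affine majorants of $c_t(\tilde u_t)$ and $f_t(\tilde x_{t+1})$. The majorization passes from $\mathcal S$ to $\xi$ by Jensen's inequality. Let $\hat C\ge C$ be the expression obtained from $C$ by substituting these majorants. Then

$$\hat C+\eta\Delta\mu\le(2+\eta)\Delta\qquad\text{on }\Xi.$$

Fix $\xi\in\Xi$ with mean $\zeta$. Combine the auxiliary path with weight 1, each relief plan with weight $\mu_r$, and the plan of $\pi$ under $-\theta\zeta$ with weight 1. All demand deviations cancel. After division by $2+\mu$ we have a plan for the nominal demand, and its cost is at least $\mathrm{NOM}=0$. Hence $\hat C\ge-\Delta$, and so

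$$\mu\le(3+\eta)/\eta=\theta-1\qquad\text{on }\Xi.$$

*Step 4: Averaging.* Combine the auxiliary path, the relief plans, and the baseline with weights

$$\frac1\theta,\qquad\frac{\mu_r}\theta,\qquad\frac{\theta-1-\mu}\theta.$$

These weights are nonnegative on $\Xi$ and sum to one. The result is a plan for the actual demand $\bar w_t+\hat w_t\zeta_t$. Since $u^r_t=u^0_t$ for $t\le t_r$, its orders are

$$u_t=\frac1\theta\Big[\tilde u_t+(\theta-1)u^0_t+\sum_{r:\,t_r<t}\mu_r(u^r_t-u^0_t)\Big],$$

which is affine in $\xi_1,\dots,\xi_{t-1}$.

The relief plans and the baseline do not depend on $\xi$. The same combination of their cost terms with the majorants of Step 3 is therefore affine, and by convexity it is feasible in (3). Its total is

$$\frac{\hat C+(\theta-1-\mu)J^0}\theta\le\frac{(2+\eta)+(\theta-1)}\theta\,\Delta=\Big(1+\frac{\theta+1}{\theta(\theta-2)}\Big)\Delta.$$

Letting $\Delta$ decrease to $\mathrm{OPT}(\theta\mathcal Z_g)$ proves (7).

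Finally, mixing a policy with an optimal nominal plan shows that

$$\mathrm{OPT}(\theta\mathcal Z_g)\le(\theta/\theta')\,\mathrm{OPT}(\theta'\mathcal Z_g)\qquad\text{for }\theta\le\theta'.\tag{9}$$

At $\theta=2+\sqrt3$, the factor in (7) equals $(3+2\sqrt3)/\theta$. Taking $\theta'=3+2\sqrt3$ in (9) gives the second claim. □

**Remark 1.** The inequality $\mathrm{AFF}(\mathcal Z_g)\le\mathrm{OPT}((3+2\sqrt3)\mathcal Z_g)$ holds for each fixed value of any here-and-now decisions, so it survives minimization over them. It thus covers setup variables with fixed charges, commitments as in Ben-Tal et al. (2005), and the static model LP-RC of Ardestani-Jaafari and Delage (2016).

### 5.2. Ellipsoidal Uncertainty and Multiple Items

**Corollary 2.** *Let $\mathcal B$ be the Euclidean unit ball. Problem (1) over $\mathcal B$ has a conservative linear programming approximation with $O(\log T)$ lifted variables per period and value at most $\mathrm{OPT}(8.1\,\mathcal B)$.*

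**Proof of Corollary 2.** Let $g_t$ interpolate $s^2$ at $0$ and at $\pm2^{-k}$ for $0\le k\le K$, where $K$ is the least integer with $4^K\ge2T$. Then $s^2\le g_t(s)\le\frac98s^2+4^{-K}/4$. It follows that $\mathcal Z_g\subseteq\mathcal B\subseteq\frac54\mathcal Z_g$. Apply Proposition 2 with $\hat w$ replaced by $\frac54\hat w$. □

Now let there be any number of items, each with its own dynamics, costs, and additive budget $g^i$ as above. The costs are summed, and the items share the set $\mathcal Z:=\{\zeta:\sum_ig^i(\zeta^i)\le1\}$. Each order may depend on the past demands of all items, and the nominal value of each item is finite.

**Proposition 3.** *In the multi-item problem, $\mathrm{AFF}(\mathcal Z)\le\mathrm{OPT}(66\,\mathcal Z)$. The bound is achieved by a policy in which each item uses only its own demand history.*

The proof is in the appendix. We have not tried to optimize the constant.

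## 6. Capacity and Service Constraints

We now let $c_t$ and $f_t$ be the indicator functions of closed intervals, so that the problem is to ensure

$$u_t\in[\underline u_t,\overline u_t],\qquad x_{t+1}\in[\underline x_t,\overline x_t].$$

We also allow lead times. The order $u_t$ may depend only on $\zeta_1,\dots,\zeta_{\sigma(t)}$, where $\sigma$ is nondecreasing and $0\le\sigma(t)<t$. For a positive integer $\Gamma$, define

$$\theta_\Gamma:=\frac1{1-(1-1/\Gamma)^\Gamma}<\frac e{e-1}.$$

**Proposition 4.** *(a) If some policy is feasible on $\theta_\Gamma\mathcal Z(\Gamma)$, then a lifted affine policy with the same lead times is feasible on $\mathcal Z(\Gamma)$.*

*(b) For every $1\le\theta<\theta_\Gamma$, there is an instance with $T=2\Gamma$ and $\sigma(t)=t-1$ in which some policy is feasible on $\theta\mathcal Z(\Gamma)$ but no lifted affine policy is feasible on $\mathcal Z(\Gamma)$.*

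**Proof of Proposition 4(a).** Let $(u^0,x^0)$ be the plan of the given policy under $\zeta=0$. Put $U_t:=\overline u_t-u^0_t$ and $B_t:=x^0_{t+1}-\underline x_t$.

Take $A\subseteq\{s,\dots,t\}$ with $|A|\le\Gamma$. Under the scenario $\theta_\Gamma\mathbf 1_A$, the orders with $\sigma(t')<s$ agree with $u^0$. Feasibility therefore implies

$$\theta_\Gamma\,\mathrm{top}_\Gamma(\hat w_s,\dots,\hat w_t)\le B_t+\sum_{t'\le t:\ \sigma(t')\ge s}U_{t'}\qquad\text{for }s\le t.\tag{10}$$

*The policy.* We maintain a vector $r$ of uncompensated deviations through a list of events. Period $j$ *arrives* just before the first order that may depend on $\zeta_j$, and we then append $r_j:=\hat w_j$. At order $t$, take the smallest $L\ge0$ with $\mathrm{top}_\Gamma((r-L)^+)\le U_t$. Set $y_{jt}:=(r_j-L)^+$ and replace $r_j$ by $\min(r_j,L)$.

Construct $y'$ in the same way from the opposite bounds, and order

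$$u_t=u^0_t+\sum_{j\le\sigma(t)}\big(y_{jt}\zeta_j^+-y'_{jt}\zeta_j^-\big).$$

The order constraints hold by construction. To check the inventory constraints of period $t$, cut the list after order $t$ and append the arrivals of the periods $\sigma(t)<j\le t$. Let $r^*$ be the resulting vector. By symmetry, it suffices to prove $\mathrm{top}_\Gamma(r^*)\le B_t$.

*Unwinding the events.* We walk backward through the list and track a term $\omega\,\mathrm{top}_k(r)$, starting from $(\omega,k)=(1,\Gamma)$.

- At the arrival of $j$, record $\omega_j:=\omega$. If $\hat w_j$ is among the $k$ largest entries, put $j$ in a set $A$, extract the term $\omega_j\hat w_j$, and decrease $k$ by one.
- At an order $t'$ with level $L>0$, let $n$ be the number of entries equal to $L$ after the order, and put $k':=\min(n,\Gamma)$. If $k<k'$, replace $(\omega,k)$ by $(\omega k/k',k')$. The tracked term keeps its value, since the $k'$ largest entries are equal. Now $k\ge k'$, so this order lowered $\mathrm{top}_k(r)$ by exactly $U_{t'}$. Record $\nu_{t'}:=\omega$ and extract $-\nu_{t'}U_{t'}$.

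Stop when $k=0$, when an order with $L=0$ is reached, or when the list is exhausted. The tracked term is then zero. Giving weight zero to the remaining events, we obtain

$$\mathrm{top}_\Gamma(r^*)=\sum_{j\in A}\omega_j\hat w_j-\sum_{t'}\nu_{t'}U_{t'}.$$

The recorded weights lie in $[0,1]$ and are nondecreasing in the forward order of the events. During the walk, the product $\omega k$ is unchanged at orders, falls by $\omega_j$ at each $j\in A$, and stays nonnegative. Hence $\sum_{i\in A,\,i\le j}\omega_i\le\Gamma\omega_j$ for each $j\in A$.

Now take any $A'\subseteq A$. Deleting its last element leaves at most a fraction $1-1/\Gamma$ of its total weight, and the same holds at each further deletion. Its last $\Gamma$ elements thus carry at least a fraction $1/\theta_\Gamma$ of the total, which means that

$$\sum_{j\in A'}\omega_j\le\theta_\Gamma\int_0^1\min\big(\Gamma,|\{j\in A':\omega_j>\lambda\}|\big)\,d\lambda.\tag{11}$$

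Apply (11) to $A'=\{j\in A:\hat w_j>z\}$ and integrate over $z>0$. This gives

$$\mathrm{top}_\Gamma(r^*)\le\int_0^1\Big[\theta_\Gamma\,\mathrm{top}_\Gamma\big((\hat w_j)_{j:\,\omega_j>\lambda}\big)-\sum_{t':\,\nu_{t'}>\lambda}U_{t'}\Big]d\lambda.$$

Fix $\lambda$. If no period has $\omega_j>\lambda$, the integrand is nonpositive. Otherwise, let $s$ be the first such period. Every order $t'\le t$ with $\sigma(t')\ge s$ comes after the arrival of $s$, so it has $\nu_{t'}>\lambda$. By (10), the integrand is at most $B_t$. □

**Proof of Proposition 4(b).** Let $x_1=0$ and $\bar w_t=\theta$, with $\hat w_t=1$ for $t<T$ and $\hat w_T=0$. Require $u_t=\theta$ for $t\le\Gamma$, $u_t\in[0,2\theta]$ for $t>\Gamma$, and $x_{T+1}=0$.

Consider the policy that moves the inventory toward zero as fast as possible. For every $s$, the absolute demand deviations from period $s$ onward total at most $\theta\min(\Gamma,T-s)$ on $\theta\mathcal Z(\Gamma)$. This equals the adjustment capacity of the orders after period $s$, so the policy is feasible.

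Suppose that a lifted affine policy is feasible on $\mathcal Z(\Gamma)$. Let $y^+_{jt}$ and $-y^-_{jt}$ be the coefficients of $\zeta_j^+$ and $\zeta_j^-$ in $u_t$, and put $y_{jt}:=|y^+_{jt}+y^-_{jt}|/2$. Comparing opposite scenarios gives $\mathrm{top}_\Gamma(y_{\cdot t})\le\theta$. The terminal constraint gives $\sum_{t>\max(j,\Gamma)}y_{jt}\ge1$ for $j<T$.

Let $\tau_t$ be the average of $y_{1t},\dots,y_{\Gamma t}$. Select the indices $\Gamma<j<T$ with $y_{jt}>\tau_t$, and complete them to $\Gamma$ indices using the largest of the first $\Gamma$ entries. This shows that

$$\Gamma\tau_t+\sum_{\Gamma<j<T}(y_{jt}-\tau_t)^+\le\theta.$$

Define $D_p:=1-\sum_{t>T-p}\tau_t$ and $E_p:=\theta p-\sum_{q=1}^pD_q$. Note that $D_\Gamma\le0$, and that for $q<\Gamma$ the index $j=T-q$ satisfies $\sum_{t>j}(y_{jt}-\tau_t)\ge D_q$. Summing the last display over the final $p$ periods gives

$$E_p\ge\Gamma(1-D_p),\qquad p=1,\dots,\Gamma.$$

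Substitute $D_p=\theta-E_p+E_{p-1}$ and put $Q_p:=E_p+\Gamma(\theta-1)$. We obtain $(1-1/\Gamma)Q_p\le Q_{p-1}$, with $Q_0=\Gamma(\theta-1)$ and $Q_\Gamma\ge\Gamma\theta$. Hence $(1-1/\Gamma)^\Gamma\theta\le\theta-1$, that is, $\theta\ge\theta_\Gamma$. This is a contradiction. □

**Remark 2.** By part (b), no inequality of the form (7) can hold for all budgets when $\theta<e/(e-1)$, whatever its constant. Comparing with Proposition 1, we see that an arbitrarily small inflation suffices for static orders with finite costs, but not for adjustable orders under constraints.

## 7. Limits of the Guarantees

**Example 1 (Inflation is needed).** Consider the static model of Ardestani-Jaafari and Delage (2016), with an integer $\Gamma$, $T=4\Gamma$, $x_1=0$, and nonnegative orders at no cost. Let $W_j:=\mathrm{top}_\Gamma(1,\dots,j)$. For $j=1,\dots,2\Gamma$:

- Period $2j-1$ has $\bar w=\hat w=j$ and no holding cost. Its backlog cost is 1 per unit if $j\ge\Gamma$, and zero otherwise.
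- Period $2j$ has $\bar w=2W_j-1$, $\hat w=0$, holding cost $\Gamma$ per unit, and no backlog cost.

For $j\ge\Gamma$, let $v_j$ be the indicator vector of the last $\Gamma$ odd periods up to $2j-1$.

Choose orders so that the nominal levels at the ends of these two periods are $W_j-1$ and $-W_j$. No holding cost is ever incurred. Among the vertices of $\mathcal Z(\Gamma)$, period $2j-1$ incurs a cost only at $v_j$, and that cost is 1. The $v_j$ are distinct, so the robust optimum is at most 1.

For arbitrary orders, let $d$ be the largest positive part, over $j\ge\Gamma$, of the nominal level after period $2j-1$ minus $(W_j-1)$. The holding cost in period $2j$ under $-v_j$ shows that the worst case is at least $\Gamma d$.

Now take $\zeta^-=0$, and let $\zeta^+$ equal $1/2$ in the odd periods and zero elsewhere. This point is the midpoint of $v_j$ and another point of $\mathcal Z'$. There, each of the $\Gamma+1$ backlog majorants is at least $(1-d)/2$, and all other majorants are nonnegative. The linear program therefore has value at least

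$$\max\{\Gamma d,\ \Gamma(1-d)/2\}\ge\Gamma/3=T/12.$$

**Example 2 (Lifting is needed).** Let $\Gamma=1$, $x_1=0$, $c_t=0$, $\hat w_t=2^t$, and $f_t(x)=2^{-t}|x|$. Ordering the nominal demand shows that $\mathrm{OPT}(\theta\mathcal Z(1))\le2\theta$. Under any policy, the costs of period $t$ in the two scenarios $\pm e_t$ average at least 1. A majorant that is affine in $\zeta$ itself is therefore at least 1 at $\zeta=0$. The unlifted approximation has value at least $T$, and needs an inflation of at least $T/2$.

**Example 3 (A scalar state is needed).** Fix $\theta\ge1$ and an integer $\Gamma\ge2\theta$, and divide the horizon into $n$ blocks of $\Gamma$ periods. One state variable stores the latest $\zeta_t$. A second one, $m$, is a reserve that can be raised after each observation and must satisfy $|\zeta_t|\le m\le\theta$. At the end of each block, $m$ is charged at unit price and reset to zero.

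Tracking the running maximum of $|\zeta_t|$ within each block costs at most $\theta\Gamma$ on $\theta\mathcal Z(\Gamma)$. Under a lifted affine policy, let $m^0$ be the final reserve of a block when $\zeta=0$. Each unit perturbation in the block must raise it by at least $1-m^0$. Perturbing all $\Gamma$ periods gives $m^0+\Gamma(1-m^0)\le\theta$, so $m^0\ge1/2$. The affine cost is at least $n/2$, which is unbounded. Thus Proposition 2 does not extend to two coupled states.

## 8. Conclusion

Lifted affine approximations of the budgeted inventory problem can be far from exact, but they are never more conservative than the exact problem with deviations enlarged by an absolute constant. For interval constraints and integer budgets, the best such constant is exactly $e/(e-1)$.

Several questions remain. For general convex costs, we have shown only that the smallest inflation allowing a constant cost factor lies between $e/(e-1)$ and 2. The smallest inflation allowing no cost factor lies between $e/(e-1)$ and $3+2\sqrt3$. We treat lead times only for interval constraints, and we do not cover the period-dependent budgets of Bertsimas and Thiele (2006).

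## Appendix. Proof of Proposition 3

Normalize the nominal value of every item to zero. Fix $\Delta>\mathrm{OPT}(8\mathcal Z)$ and a policy with cost at most $\Delta$ on $8\mathcal Z$. Below, scenario $\zeta$ stands for the demands $\bar w_t+4\hat w_t\zeta_t$ of each item. By convexity, the policy handles every scenario with $\sum_ig^i(\zeta^i)\le2$.

### A.1. Nonnegative Costs

The perfect-information cost of item $i$ is a polyhedral convex function of $\zeta^i$ that vanishes at zero. It therefore dominates a linear function $\ell_i$. Let $R_i\ge0$ be the cost of item $i$ minus $\ell_i(\zeta^i)$. By symmetry, $|\sum_i\ell_i|\le\Delta$ on the scenarios just described. On these scenarios the policy achieves $\sum_iR_i\le V:=2\Delta$.

### A.2. Pricing the Shared Budget

Let $Y_i$ be the finite set consisting of zero and all phase vectors of item $i$, as defined in Step 1 of the proof of Proposition 2. Put

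$$a_i:=\min_{\text{policies of item }i}\ \max_{\zeta^i\in Y_i}\{R_i-4Vg^i(\zeta^i)\}.$$

The scenario zero gives $a_i\ge0$. Holding the other items at zero gives $a_i\le V$. We claim that $\sum_ia_i\le2V$.

By linear programming duality, there is a distribution $P_i$ on $Y_i$ under which every policy of item $i$ has $\mathbb ER_i\ge a_i+4V\gamma_i$, where $\gamma_i:=\mathbb E_{P_i}g^i$. Let $\gamma:=\sum_i\gamma_i$. Put $p:=1$ if $\gamma\le1/2$, and $p:=1/(2\gamma)$ otherwise. Independently for each item, draw $\zeta^i$ from $P_i$ with probability $p$, and set it to zero otherwise.

By Markov's inequality, the items other than $i$ use a total budget of at most 1 with probability at least $1/2$. Conditional on any such realization, the joint policy induces a nonanticipative policy for item $i$ on all of $Y_i$. Since each $R_i$ is nonnegative,

$$V\ge\frac p2\sum_i(a_i+4V\gamma_i).$$

If $\gamma>1/2$, this forces $\sum_ia_i=0$. Otherwise it gives $\sum_ia_i\le2V$.

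### A.3. Restarting Each Item

Repeat Steps 1–4 of the proof of Proposition 2 for item $i$, with $\theta=4$ and the policy that attains $a_i$. The phase vectors sum to $s$, and their budgets sum to at most $g^i(s)$. Hence

$$C-\ell_i(s)\le(k+1)a_i+4Vg^i(s).$$

As $\mu=k\le g^i(s)$ and $a_i\le V$, Lemma 2 yields affine rules with

$$\hat C-\ell_i+3V\mu\le a_i+8Vg^i.$$

Averaging the auxiliary path with the relief plans gives a plan for the scenario $\zeta^i/(1+\mu)$. It follows that $\hat C\ge\ell_i$, and so $\mu\le3$ whenever $g^i\le1$. Step 4 therefore applies.

The baseline costs at most $a_i$, so the majorants of item $i$ sum to at most $(\ell_i+4a_i+8Vg^i)/4$. Summing over the items on the shared lifted set gives

$$\mathrm{AFF}(\mathcal Z)\le\frac{\Delta+8V+8V}4=\frac{33}4\Delta.$$

The mixing argument behind (9) gives $\mathrm{OPT}(8\mathcal Z)\le\frac4{33}\mathrm{OPT}(66\mathcal Z)$, which completes the proof. □
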